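# Infinitely deep limits for Stable neural networks with super-linear activation functions: max-stable outputs and coalescing inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Bordino, Favaro and Fortini found that a neural network (NN) with $\alpha$-Stable weights, $L$ hidden layers and an activation function of growth $|z|^\gamma$, $\gamma>1$, has an infinitely wide limit with stability $\alpha/\gamma^L$. As this index vanishes with the depth, we ask what a very deep NN of this kind retains of its input. We answer by letting the depth $L$ and the width $n$ diverge together. The absolute output, raised to the power $\alpha/\gamma^L$, converges to an explicit max-linear process. This process divides the input space into finitely many random cells: hidden representations become parallel within a cell and orthogonal across cells. The cells survive up to a depth of order $n^{\gamma-1}$, $n/\log n$ or $n$, according as $\gamma<2$, $\gamma=2$ or $\gamma>2$. On that scale they merge as Kingman's coalescent if $\gamma\ge2$, and as an explicit coalescent with multiple mergers if $\gamma<2$. The results hold for every $\alpha\in(0,2)$, with exact constants.

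## 1 Introduction

The effect of depth on random NNs has been studied mostly for Gaussian weights. At fixed depth, a wide Gaussian NN is close to a Gaussian process (Neal, 1996), and the correlation between the representations of two inputs follows a deterministic recursion over the layers (Poole et al., 2016). When depth and width are proportional and the activation function is suitably shaped, the recursion becomes a diffusion (Li et al., 2022). For compositions of Gaussian processes, Kozdoba and Mannor (2026) give a sharp threshold for the collapse of distinct inputs.

For Stable weights, infinitely wide limits are known for sub-linear activation functions (Favaro et al., 2021; Jung et al., 2021) and for the ReLU (Favaro et al., 2022). See Lee et al. (2022) for dependent heavy-tailed weights. The closest work to ours is Bordino et al. (2023), which covers super-linear activation functions at one input, with widths that grow one layer at a time. They obtain the stability $\alpha/\gamma^L$, and single out its decay in $L$ as deserving further study. All these limit theorems for heavy-tailed NNs keep the depth fixed.

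We ask which inputs a super-linear Stable NN can still tell apart when it is very deep, and for how many layers. To define the NN, let: i) $\alpha\in(0,2)$ and $\gamma>1$; ii) $\tau_0(z)=\operatorname{sign}(z)|z|^\gamma$ (the *odd case*) or $\tau_0(z)=\max(z,0)^\gamma$ (the *rectified case*); iii) $W^{(l)}$ and $b^{(l)}$ be independent matrices and vectors with $n$ rows and iid $S_\alpha(1)$ entries, where $S_\alpha(1)$ has characteristic function $e^{-|t|^\alpha}$. For $x\in\mathbb R^d$, set $h^{(0)}(x)=x$ and
$$
g^{(l)}(x)=W^{(l)}h^{(l-1)}(x)+\sigma_b b^{(l)},\qquad h^{(l)}(x)=n^{-\gamma/\alpha}\tau(g^{(l)}(x)),\qquad f^{(L)}(x)=g^{(L+1)}_1(x). \tag{1}
$$
We assume one of the following:

**(A)** $\tau=\tau_0$, $\sigma_b=0$, and the inputs are nonzero;

**(B)** $\sigma_b>0$, and $\tau$ is measurable with $|\tau(z)-\tau_0(z)|\le C(1+|z|^\beta)$ for some $\beta\in(1,\gamma)$.

The two choices of $\tau_0$ are the basic members of the classes $E_2$ and $E_3$ of Bordino et al. (2023). We use the scaling $n^{-\gamma/\alpha}$ of their shallow NN in every layer, and we keep the stability of the biases equal to $\alpha$, whereas their deep model lowers it from layer to layer. Representations are compared through
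$$
\cos^{(L)}(x,x')=\frac{|\langle h^{(L)}(x),h^{(L)}(x')\rangle|}{\|h^{(L)}(x)\|_2\,\|h^{(L)}(x')\|_2},
$$
with $0/0=0$. Under (A), this quantity does not depend on the scaling.

### 1.1 Our contributions

Our main result is Theorem 2.7. In the odd case under (A), it reads as follows. Let $\xi_1,\dots,\xi_d$ be iid standard exponential random variables (RVs), and let
$$
N=\begin{cases} n^{\gamma-1}&1<\gamma<2,\\ \Gamma(1/2)^2\,n/(2\log n)&\gamma=2,\\ \Gamma(1-1/\gamma)^2\,n/\Gamma(1-2/\gamma)&\gamma>2.\end{cases} \tag{2}
$$
Suppose that $n,L\to\infty$ with $L/N\to t\in[0,\infty)$. Then, jointly in distribution:

i) $|f^{(L)}(x)|^{\alpha/\gamma^L}$ converges to $K\max_j|x_j|^\alpha/\xi_j$, with $K$ explicit;

ii) if $t=0$, then $\cos^{(L)}(x,x')$ converges to $1$ when this maximum is attained at the same index for $x$ and $x'$, and to $0$ otherwise;

iii) for general $t$, the same holds after the cells in ii) have been merged by a coalescent run for time $t$.

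The map $x\mapsto\arg\max_j|x_j|^\alpha/\xi_j$ is the locality-sensitive hash of Moulton and Jiang (2018), applied to $(|x_j|^\alpha)_j$. Thus the direction of a deep representation encodes this hash, and loses it after a number of layers of order $N$.

The proof applies the same hash to each hidden layer and follows the law of the resulting partition of the inputs. At infinite width, this law is conserved on average. We identify its drift at width $n$, with an error that can be summed over $N$ layers, and we show that inputs which have become nearly parallel stay so.

Several ingredients have precedents. The partition is the "hitting scenario" of extreme value theory; Dombry et al. (2018) prove its first-order convergence for a fixed distribution. The marginal law in i) is suggested by the behaviour of Stable laws of small index (Cressie, 1975). Doubly exponential growth with one dominant ancestor is known for Neveu's branching process (Foucart and Ma, 2019). The three scales in (2) are those of genealogies with heavy-tailed offspring numbers (Schweinsberg, 2003; Huillet, 2014), with $\gamma$ in the role of the tail index.

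### 1.2 Organization of the paper

Section 2 treats in turn: i) one layer; ii) many layers with activation function $\tau_0$ and no biases; iii) the NN (1); iv) examples. Section 3 discusses open problems. Appendix A contains some elementary estimates.

## 2 Main results

The number $k$ of inputs is fixed, and limits are taken as $n\to\infty$. Constants $C,c>0$ may change from line to line, but do not depend on the width, the depth or the vectors involved. Scalar functions act entrywise. We write $\|h\|_q=(\sum_j|h_j|^q)^{1/q}$, $\|h\|=\|h\|_\alpha$ and $\bar\alpha=\min(\alpha,1)$. A *unit vector* has $\|h\|=1$ and any finite dimension.

Let $\phi(z)=|z|$ in the odd case and $\phi(z)=\max(z,0)$ in the rectified case. A RV $Z\sim S_\alpha(1)$ has Lévy measure $\frac\alpha2C_\alpha|w|^{-1-\alpha}dw$, where $C_\alpha=\frac2\pi\Gamma(\alpha)\sin(\pi\alpha/2)$. Moreover,
$$
\bar P(t):=\mathbb P[\phi(Z)^\alpha>t]\sim c_0/t\qquad(t\to\infty),
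$$
with $c_0=C_\alpha$ in the odd case and $c_0=C_\alpha/2$ in the rectified case (Samorodnitsky and Taqqu, 1994). Set
$$
\kappa=c_0\,\Gamma(1-1/\gamma),\qquad K=\kappa^{\gamma/(\gamma-1)}.
$$
The symbols $\xi,\xi_j,\tilde\xi_l$ denote independent standard exponential RVs. We put $V=\xi^{-1/\gamma}$ and $V_j=\xi_j^{-1/\gamma}$, so that $c_0\mathbb E[V]=\kappa$ and $\mathbb P[V>v]\le v^{-\gamma}$.

Let $W$ be a matrix with $n$ rows and iid $S_\alpha(1)$ entries. For any unit vector $h$, the entries of $G=n^{-1/\alpha}Wh$ are iid copies of $n^{-1/\alpha}Z$. By Lemma A.1, for $q>\alpha$ and $t>0$,
$$
\mathbb E\sum_i|G_i|^q1_{\{|G_i|\le t\}}\le Ct^{q-\alpha},\qquad \mathbb P[\|G\|_q>t]\le Ct^{-\alpha},\qquad \mathbb P[0<\max_i\phi(G_i)\le t]\le Ct. \tag{3}
$$
Also, $\mathbb P[\tau_0(G)=0]\le2^{-n}$. Hence $\|\tau_0(G)\|$ and $\|\tau_0(G)\|_2$ are tight in $(0,\infty)$. A layer acts on unit vectors by the random map
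$$
Th=\tau_0(Wh)/\|\tau_0(Wh)\|,
$$
with the convention that $Th$ is the first basis vector if $\tau_0(Wh)=0$. We use the pseudo-metric $\Delta(h,h')=\min_\pm\|h\pm h'\|^{\bar\alpha}$ in the odd case, and $\Delta(h,h')=\|h-h'\|^{\bar\alpha}$ in the rectified case.

**Definition 2.1 (Readout).** In the odd case, let $p(h)$ be the vector with entries $|h_j|^\alpha$. In the rectified case, let it be the vector, twice as long, with entries $\phi(h_j)^\alpha$ and $\phi(-h_j)^\alpha$. For a matrix $H=(h^1,\dots,h^k)$ with nonzero columns, put $p^a=p(h^a)$ and
$$
\zeta^a=\max_j p^a_j/\xi_j,\qquad J^a=\arg\max_j p^a_j/\xi_j .
$$
The *readout* of $H$ is $(\zeta,\pi)$, where $\pi$ is the partition of $\{1,\dots,k\}$ according to the values of $J^a$. The $\xi_j$ are independent of the NN. We write $\mu_H$ for the law of $\pi$ given $H$, and $\mu_HF$ for the mean of a function $F$ under it.

For unit vectors, define the overlaps $\omega(h,h')=\sum_j\min(p_j(h),p_j(h'))$ and $\Omega(H)=\sum_{a<b}\omega(h^a,h^b)$. For $B\subset\{1,\dots,k\}$, Dombry et al. (2018, Example 2) give
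$$
\mathbb P[J^a\text{ is the same for all }a\in B]=\sum_j\Big(\sum_i\max_{a\in B}p_i^a/p_j^a\Big)^{-1}, \tag{4}
$$
where a term is omitted if $p^a_j=0$ for some $a\in B$. For two unit vectors, (4) lies between $\omega/(2-\omega)$ and $\omega$ (Moulton and Jiang, 2018, Theorem IV.5). With Lemma A.2, this yields
$$
\omega/2\le\mathbb P[J=J']\le\omega,\qquad \mathbb P[J\ne J']\le\|p(h)-p(h')\|_1\le C\Delta(h,h'). \tag{5}
$$
We call $H$ *admissible* if its columns are unit vectors which, in the rectified case, are nonnegative. We may then take $p_j^a=|h^a_j|^\alpha$. The matrix $TH=(Th^1,\dots,Th^k)$ is always admissible.

**Definition 2.2 (Coalescent).** Let $(\Pi_t)_{t\ge0}$ be the following Markov chain on partitions, with generator $\mathcal A$ and semigroup $\mathsf P_t$. If $\gamma\ge2$, each pair of blocks merges at rate $1$ (Kingman, 1982). If $\gamma<2$ and there are $m$ blocks, each set of $j\ge2$ blocks merges at rate
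$$
\lambda_{m,j}=\int_0^\infty u(v)^j(1-u(v))^{m-j}\gamma v^{-1-\gamma}dv,\qquad u(v)=\mathbb E\,e^{-\kappa/(v\phi(Z)^\alpha)} .
$$

These rates are finite because $u(v)=\mathbb E\bar P(\kappa/(v\xi))\le\min(1,Cv)$. They define a $\Lambda$-coalescent in the sense of Pitman (1999).

### 2.1 Shallow Stable NNs: the effect of one layer on the readout

A row of $WH$ is a symmetric Stable vector in $\mathbb R^k$. Its Lévy measure $\nu_H$ is the sum, over the rows $H_j$ of $H$, of the images of the Lévy measure of $Z$ under $w\mapsto wH_j$. Convergence of Lévy measures means weak convergence outside every ball centred at the origin. We first show that a wide layer almost conserves the law of the readout.

**Lemma 2.1.** *Let $H_n$ have $k$ unit columns, and let $G_1,\dots,G_n$ be the rows of $n^{-1/\alpha}WH_n$. Every subsequence has a further subsequence along which $\nu_{H_n}\to\nu$, the Lévy measure of a symmetric Stable vector with $S_\alpha(1)$ marginals. Along it:*

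*i) $\sum_i\delta_{G_i}$ converges in distribution to a Poisson process of intensity $\nu$. The convergence is joint with that of the sums $\sum_i\varphi(G_i)$ and $\sum_{i,j}\varphi(G_i,G_j)$, for continuous $\varphi$ bounded by $C|u|^{\alpha\gamma}$ and $C|u|^{\alpha\gamma}|u'|^{\alpha\gamma}$ respectively.*

*ii) If $(\zeta,\pi)$ and $(\zeta',\pi')$ are the readouts of $H_n$ and of $\tau_0(n^{-1/\alpha}WH_n)$, then $((\kappa\zeta)^\gamma,\pi)$ and $(\zeta',\pi')$ have the same limit in distribution.*

*Proof.* The spectral measures have bounded mass on a compact sphere, which gives the subsequence. The sum $\sum_iG_i$ is symmetric Stable with Lévy measure $\nu_{H_n}$, so it converges in distribution. The criterion for iid triangular arrays (Kallenberg, 2002, Chapter 15) gives $n\mathbb P[G_1\in\cdot\,]\to\nu$, and hence the Poisson limit. By (3), the points with $|G_i|\le\theta$ contribute negligibly to the sums as $\theta\to0$, uniformly in $n$. This proves i).

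To a configuration of points $u\in\mathbb R^k$, associate the $k$ maxima of $\phi(u^a)^\alpha$ and the partition according to the maximizing points. For the Poisson process of intensity $\nu$, the maxima are a.s. positive and uniquely attained, so this map is a.s. continuous. For intensity $\nu_{H_n}$, maximizing first over the points that come from each row $H_j$ shows that the map has the law of $(c_0\zeta,\pi)$. For the points $V_i^{1/\alpha}G_i$, it equals $((\zeta')^{1/\gamma},\pi')$.

The latter points converge to a Poisson process of intensity $\mathbb E[V]\nu$. This follows from i), independent marking and the homogeneity of $\nu$, since small points are again negligible:
$$
\sum_i\mathbb P[|G_i|\le\theta,\ V_i|G_i|^\alpha>\epsilon]\le C\epsilon^{-\gamma}\theta^{\alpha\gamma-\alpha}.
$$
Multiplying the intensity by $\mathbb E[V]$ is equivalent in law to multiplying the maxima by $\mathbb E[V]$ and keeping the partition. $\square$

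To go beyond Lemma 2.1, we need joint tails to second order. For admissible $H$, a row $g$ of $WH$, a set $B$ with $|B|\ge2$ and $z\in(0,\infty)^k$, put
$$
O_z(t)=\mathbb P[\phi(g^a)^\alpha>tz_a\ \forall a\in B],\qquad O^0_z(t)=\prod_{a\in B}\bar P(tz_a),\qquad S(z)=\sum_j\min_{a\in B}\frac{p_j^a}{z_a}.
$$
Note that $\nu_H\{u:\phi(u^a)^\alpha>z_a\ \forall a\in B\}=c_0S(z)$, and that $S(z)\le\Omega(H)/\min_az_a$. The proof of ii) below separates large and small jumps, as in small-time expansions for Lévy processes (Figueroa-López and Houdré, 2009).

**Lemma 2.2.** *i) Let $(h,h')$ be admissible with overlap $\omega$, and let $(g,g')$ be a row of $(Wh,Wh')$. Then*
$$
\mathbb P[|g|^\alpha>t,\,|g'|^\alpha>t]\le C(\omega/t+t^{-2})\quad(t>0),\qquad \mathbb P[\phi(g)^\alpha>t,\,\phi(g')^\alpha>t]\ge c\,\omega/t\quad(t\ge C).
$$
*ii) Along any sequence of admissible $H$ with $\Omega=\Omega(H)\to0$, the row $g$ converges in distribution to a vector with iid entries. If also $t\to\infty$, then, uniformly for $z$ in compact subsets of $(0,\infty)^k$,*
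$$
O_z(t)=c_0S(z)/t+O_z^0(t)+o(\Omega/t+t^{-2}).
$$

*Proof.* i) Split $g=g_I+g_{I^c}$ and $g'=g'_I+g'_{I^c}$ according to the index set $I=\{j:|h_j|\ge|h_j'|\}$. The RVs $g_I$ and $g'_{I^c}$ are independent, with scales at most $1$. The other two have scales at most $\omega^{1/\alpha}$. A union bound gives the first inequality.

For the second, write $(g,g')=X+R$. Here $X$ is the compound Poisson sum of the jumps whose two coordinates exceed $2t^{1/\alpha}$ in absolute value, and $R$ is independent of $X$. These jumps have total intensity $\lambda=2^{-\alpha}C_\alpha\omega/t$. With probability at least $\lambda e^{-\lambda}/2$, there is exactly one of them and $\phi(X^1),\phi(X^2)>2t^{1/\alpha}$. Since $X$ is symmetric, $\mathbb P[|R^a|>t^{1/\alpha}]\le2\mathbb P[|Z|>t^{1/\alpha}]\le1/4$ for large $t$. The inequality follows.

ii) Any subsequential limit of $\nu_H$ gives no mass to points with two nonzero coordinates. Hence $\nu_H\to\nu_0$, the Lévy measure of $k$ iid copies of $Z$, which proves the first claim.

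For the expansion, we may assume that $z$ converges. Fix $\theta>0$ with $4\theta<\min_az_a^{1/\alpha}$. Write $t^{-1/\alpha}g=X+R$, where $X$ now collects the jumps with $|u|_\infty>\theta$. Their intensity is $\nu^\theta/t$, with $\nu^\theta$ the restriction of $\nu_H$ to this set. The remainder is symmetric with jumps bounded by $\theta$, so $\mathbb Ee^{sR^a}\le\exp(C_\theta e^{s\theta}/t)$ for $s>0$. The choice $s=\theta^{-1}\log t$ gives $\mathbb P[|R|_\infty>3\theta]\le C_\theta t^{-3}$.

Thus, up to $O(t^{-3})$, the probability $O_z(t)$ lies between $\mathbb P[X\in A^+]$ and $\mathbb P[X\in A^-]$, where
$$
A^\pm=\{u:\phi(u^a)>z_a^{1/\alpha}\pm3\theta\ \ \forall a\in B\}.
$$
Expanding in the number of jumps,
$$
\mathbb P[X\in A^\pm]=(1+O(1/t))\Big(\frac{\nu_H(A^\pm)}t+\frac{(\nu^\theta*\nu^\theta)(A^\pm)}{2t^2}\Big)+O(t^{-3}).
$$
Here $\nu_H(A^\pm)=(1+O(\theta))c_0S(z)$. Since $\nu_0$ is carried by the axes,
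$$
\tfrac12(\nu^\theta*\nu^\theta)(A^\pm)-1_{\{|B|=2\}}\,c_0^2\prod_{a\in B}(z_a^{1/\alpha}\pm3\theta)^{-\alpha}\to0.
$$
Finally, $t^2O_z^0(t)-1_{\{|B|=2\}}c_0^2\prod_{a\in B}z_a^{-1}\to0$. Letting $\theta\to0$ completes the proof. $\square$

The next theorem is the central estimate. Its error is small relative to $\Omega(H)+1/N$, which is what will allow us to iterate it. Let $\mathbf 0$ be the partition into singletons.

**Theorem 2.3 (One layer).** *There are $\epsilon_n\to0$ such that, for every admissible $H$ and every function $F$ on partitions with $|F|\le1$,*
$$
\big|\mathbb E\,\mu_{TH}F-\mu_HF-N^{-1}\mathcal AF(\mathbf 0)\big|\le\epsilon_n\big(\Omega(H)+N^{-1}\big).
$$

*Proof.* Put $\delta=\Omega+1/N$. It suffices to show that the left side is $o(\delta)$ along any sequence $H=H_n$, for $F$ in a spanning set. Along subsequences on which $\Omega$ is bounded away from $0$, this follows from Lemma 2.1. We therefore assume that $\Omega\to0$. The convention in the definition of $T$ costs at most $k2^{-n}=o(\delta)$, and we ignore it.

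Let $F_B$ be the indicator that $B$ lies within one block. By inclusion–exclusion, all functions are spanned by the constants, the $F_B$ with $|B|\ge2$, and the indicators of partitions having at least two blocks that are not singletons.

*Step 1: a uniform bound.* Let $g_i$ be the rows of $WH$, and let $Y_i^a=\phi(g_i^a)^\alpha V_i$. The readout of $TH$ has $J^a=\arg\max_iY_i^a$. Therefore
$$
\mathbb E\,\mu_{TH}F_B=\mathbb E\,Q_B(M),\qquad Q_B(z)=n\,\mathbb E\,O_z(n/V),\qquad M^a=n^{-1}\max_{i\ge2}Y_i^a .
$$
By (2), $n\mathbb E[\min(1,V/n)^2]\le C/N$. Put $\underline z=\min(1,z_1,\dots,z_k)$. Lemma 2.2 i) and the bound $Q_B\le n$ give
$$
Q_B(z)\le C\delta\min(\underline z^{-2},n^2). \tag{6}
$$
Since $\mathbb P[Y^a_1>y]\ge c/y$ for $y\ge1$, we have $\mathbb P[M^a\le z]\le e^{-c/z}$ for $z\ge1/n$. Hence $Q_B(M)/\delta$ is bounded in $L^2$. The same holds with $M'$ in place of $M$, where $M'$ is defined by maxima over $i\ge3$.

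*Step 2: two non-singleton blocks.* The probability that disjoint sets $B$ and $B'$ lie within two different blocks is at most $\mathbb E[Q_B(M')Q_{B'}(M')]\le C\delta^2$. This bound holds for every admissible $H$. Letting $n\to\infty$ with $H$ fixed, Lemma 2.1 shows that the same event has $\mu_H$-probability at most $C\Omega^2$. The coalescent cannot reach such a partition from $\mathbf 0$ in one jump. This settles the last family of functions.

*Step 3: expansion of $Q_B$.* Let $Q^0_B(z)=n\mathbb E\,O^0_z(n/V)$. We claim that, locally uniformly in $z$,
$$
Q_B(z)=\kappa S(z)+Q_B^0(z)+o(\delta). \tag{7}
$$
The error is at most $n\mathbb E|O_z(t)-O_z^0(t)-c_0S(z)/t|$, with $t=n/V$. Given $\epsilon>0$, Lemma 2.2 ii) provides $r\ge1$ such that, for large $n$, the event $\{t\ge r\}$ contributes at most
$$
\epsilon\big(\Omega\,\mathbb E[V]+n\mathbb E[\min(1,V/n)^2]\big)\le C\epsilon\delta.
$$
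Moreover, $O_z(t)-O^0_z(t)\to0$ uniformly in $t$ and $z$, because $g$ converges to an iid vector with a continuous distribution function. So the event $\{t<r\}$ contributes at most
$$
o(1)\,r^\gamma n^{1-\gamma}+C\Omega\,\mathbb E[V;V>n/r]=o(\delta).
$$
This proves (7).

Next, $NQ^0_B(z)\to q_B(z)$, where
$$
q_B(z)=\int_0^\infty\prod_{a\in B}\bar P(z_a/v)\,\gamma v^{-1-\gamma}dv\quad(\gamma<2),\qquad q_B(z)=1_{\{|B|=2\}}\,\kappa^2\prod_{a\in B}z_a^{-1}\quad(\gamma\ge2).
$$
For $\gamma<2$, substitute $V=nv$ in the density $\gamma v^{-1-\gamma}e^{-v^{-\gamma}}$ and use monotone convergence. For $\gamma>2$, use $\bar P(t)\sim c_0/t$, $\mathbb E[V^2]=\Gamma(1-2/\gamma)$ and dominated convergence. For $\gamma=2$, use $\mathbb E[V^2;V\le n/r]\sim2\log n$ and $n\mathbb P[V>n/r]\le r^2/n$, and then let $r\to\infty$. The convergence is locally uniform, since the functions are monotone and the limit is continuous.

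*Step 4: conclusion.* By the proof of Lemma 2.1 with $\nu=\nu_0$, the vector $M$ converges in distribution to $M_\infty=(\kappa/\xi_a)_{a\le k}$. Realize this convergence almost surely. The functions $S/\delta$ are locally equicontinuous, so Step 3 gives
$$
\big(Q_B(M)-\kappa S(M_\infty)-q_B(M_\infty)/N\big)/\delta\to0\quad\text{a.s.}
$$
This sequence is uniformly integrable, by Step 1 and the bounds $S(z)/\delta\le\underline z^{-1}$ and $q_B(z)\le C\underline z^{-2}$. Since $\kappa S(M_\infty)=\sum_j\min_{a\in B}p_j^a\xi_a$, we obtain
$$
\mathbb E\,\mu_{TH}F_B=\sum_j\Big(\sum_{a\in B}1/p_j^a\Big)^{-1}+N^{-1}\mathbb E\,q_B(M_\infty)+o(\delta). \tag{8}
$$
The expectation on the right is $\lambda_{|B|,|B|}$ if $\gamma<2$, and $1_{\{|B|=2\}}$ otherwise. In both cases it equals $\mathcal AF_B(\mathbf 0)$.

Finally, nonnegative numbers satisfy $\max_ay_a\ge\sum_ay_a-\sum_{a<b}\min(y_a,y_b)$. Hence, for any $t_a>0$,
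$$
(1-\Omega)\sum_{a\in B}t_a\le\sum_i\max_{a\in B}t_ap_i^a\le\sum_{a\in B}t_a .
$$
Take $t_a=1/p^a_j$ and compare with (4). The sum over $j$ in (8), which is at most $\Omega$, equals $\mu_HF_B+O(\Omega^2)$. $\square$

A single large neuron can make two representations nearly parallel, and this has probability at least proportional to their overlap.

**Lemma 2.4.** *For every $\eta>0$ there is $c_\eta>0$ such that, for large $n$ and all admissible $(h,h')$,*
$$
\mathbb P[\Delta(Th,Th')\le\eta]\ge c_\eta\,\omega(h,h').
$$

*Proof.* Let $G=n^{-1/\alpha}Wh$ and $G'=n^{-1/\alpha}Wh'$. By (3), choose $r_0$ with $\mathbb P[\|G\|_{\alpha\gamma}>r_0]\le1/4$, and let $r>r_0$. Let $A_i$ be the event that $\phi(G_i),\phi(G_i')>r$, and that both vectors have $\ell^{\alpha\gamma}$ norm at most $r_0$ after removal of the $i$-th entry. These events are disjoint. By Lemma 2.2 i) and independence of the rows, their union has probability at least $c\,\omega/(2r^\alpha)$. If $r$ is large in terms of $\eta$, then on $A_i$ both $Th$ and $Th'$ are within $\Delta$-distance $\eta/2$ of the $i$-th basis vector. $\square$

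### 2.2 Deep Stable NNs: power activation functions and no biases

Let $T_1,T_2,\dots$ be iid copies of $T$. We first show that nearly parallel representations stay so. A layer multiplies relative perturbations by $\gamma$, but two neurons drawn according to their weights are distinct only with probability about $1/\gamma$. For moments of order $s<1$, the second effect prevails.

**Lemma 2.5.** *For large $n$ and all unit vectors $h,h'$,*
$$
\mathbb E\max_{0\le l\le n^2}\Delta(T_l\cdots T_1h,\,T_l\cdots T_1h')\le C\Delta(h,h')^c+Cn^22^{-n}.
$$

*Proof.* Fix $s>0$ with $4s\gamma<\bar\alpha$, and define
$$
D=\min_\lambda\|h'-\lambda h\|,\qquad \Psi=\sum_{i,j:\,h_ih_j\ne0}|h_ih_j|^\alpha\Big|\frac{h_i'}{h_i}-\frac{h_j'}{h_j}\Big|^s .
$$
Here $\lambda\in\mathbb R$ in the odd case, and $\lambda\ge0$ in the rectified case. By Jensen's inequality, every vector $r$ satisfies
$$
\sum_{i:\,h_i\neq0}|h_i|^\alpha|r_i/h_i|^s\le\|r\|^s, \tag{9}
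$$
and therefore $\Psi\le2D^s$. Let $D_1$ and $\Psi_1$ be the same quantities for $(Th,Th')$, set to $0$ if $\tau_0(Wh)$ or $\tau_0(Wh')$ vanishes. If $D=0$, they are $0$.

*Step 1: linearization.* Let $D>0$ be small. Changing the sign of $h'$ if necessary in the odd case, write $h'=\lambda(h+\epsilon v)$ with $\|v\|=1$ and $\epsilon=D/\lambda$. Here $\lambda\to1$ as $D\to0$. Put $G=n^{-1/\alpha}Wh$, $U=n^{-1/\alpha}Wv$ and $A=|G|+|U|$. The derivative $\tau_0'$ is homogeneous and locally Hölder of order $\min(\gamma-1,1)$. Hence, entrywise,
$$
\tau_0(G+\epsilon U)=\tau_0(G)+\epsilon\tau_0'(G)U+r,\qquad|r|\le C\epsilon^{\min(\gamma,2)}A^\gamma. \tag{10}
$$
By (3), $\|r\|/D\to0$ in probability as $D\to0$, uniformly in $n$. Also,
$$
D_1\le CD\,\|A\|_{\alpha\gamma}^\gamma/\|\tau_0(G+\epsilon U)\|
$$
whenever the denominator is nonzero, and $\lambda(G+\epsilon U)$ has the law of $G$. The Cauchy–Schwarz inequality and (3) give $\mathbb E[(D_1/D)^{2s}]\le C$. In particular, $D_1^s/D^s$ and $\Psi_1/D^s$ are uniformly integrable.

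*Step 2: two limits.* Consider a sequence with $n\to\infty$ and $D\to0$. Pass to a subsequence along which Lemma 2.1 applies to $(h,v)$, with limit $\nu$. By symmetry and homogeneity, the restriction of $\nu$ to $\{u^1\ne0\}$ is the image under $(w,y)\mapsto(w,wy)$ of the product of the Lévy measure of $Z$ and a probability measure $\chi$.

Restricting the Lévy measures to $\{|u^1|>1\}$ shows that $\chi$ is the weak limit of $\sum_{j:h_j\ne0}|h_j|^\alpha\delta_{v_j/h_j}$. These measures have $\alpha$-th absolute moment at most $1$. Consequently,
$$
\Psi/D^s\to\psi:=\iint|y-y'|^s\chi(dy)\chi(dy').
$$

By (9), (10) and the identity $z\tau_0'(z)=\gamma\tau_0(z)$,
$$
\frac{\Psi_1}{D^s}=\gamma^s\,\frac{\sum_{i,j}(\phi(G_i)\phi(G_j))^{\alpha\gamma-s}|U_iG_j-U_jG_i|^s}{\big(\sum_i\phi(G_i)^{\alpha\gamma}\big)^2}+o_{\mathbb P}(1).
$$
By Lemma 2.1 i), this converges in distribution to $\gamma^s\sum_{i,j}P_iP_j|y_i-y_j|^s$. The $P_i$ are the normalized points of a Poisson process on $(0,\infty)$ with intensity proportional to $t^{-1-1/\gamma}dt$. The $y_i$ are iid with law $\chi$, independently of the $P_i$. A size-biased pick from $(P_i)$ has the Beta$(1-1/\gamma,1/\gamma)$ law (Pitman and Yor, 1997), so $\mathbb E\sum_{i\ne j}P_iP_j=1/\gamma$. Therefore
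$$
\mathbb E[\Psi_1]/D^s\to\gamma^{s-1}\psi. \tag{11}
$$

Suppose in addition that $\psi=0$, so that $\chi=\delta_y$ for some $y$. By (10),
$$
\tau_0(G+\epsilon U)-(1+\gamma\epsilon y)\tau_0(G)=\epsilon\tau_0'(G)(U-yG)+r .
$$
The function $|\tau_0'(u^1)(u^2-yu^1)|^\alpha$ vanishes $\nu$-a.e., because $\tau_0'(0)=0$. Lemma 2.1 i) gives $D_1/D\to0$ in probability. Thus
$$
\psi=0\quad\Longrightarrow\quad\mathbb E[D_1^s]/D^s\to0. \tag{12}
$$

*Step 3: a supermartingale.* There is $C_1>0$ such that, for large $n$ and small $D$,
$$
\mathbb E[D_1^s]\le\tfrac12D^s+C_1\Psi .
$$
Otherwise, for each integer $m$ there would be an example with $n\ge m$, $D\le1/m$ and $\mathbb E[D_1^s]>D^s/2+m\Psi$. Step 1 would force $\psi=0$, contradicting (12).

Set $\theta=(1-\gamma^{s-1})/C_1>0$. By (11), $\mathbb E[\Psi_1]\le\gamma^{s-1}\Psi+\theta D^s/2$ for large $n$ and small $D$. Combining the two inequalities, there is $D_*>0$ such that, for large $n$,
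$$
\mathbb E[\Psi_1+\theta D_1^s]\le\Psi+\theta D^s\qquad\text{whenever }D\le D_* .
$$
Follow $\Psi+\theta D^s$ along the layers. Stop it when $D$ exceeds $D_*$, and set it to $0$ from the first use of the convention in the definition of $T$. The result is a nonnegative supermartingale. By the maximal inequality, if initially $\sqrt D\le D_*$, then the distance exceeds $\sqrt D$ within $n^2$ layers with probability at most $CD^{s/2}+2n^22^{-n}$. The claim follows from Lemma A.2 and the boundedness of $\Delta$. $\square$

We can now iterate Theorem 2.3. Define
$$
R(H)=\sum_{a<b}\min\{\omega(h^a,h^b),\Delta(h^a,h^b)\},
$$
which is small when each pair of columns is nearly disjoint or nearly parallel.

**Theorem 2.6 (Deep Stable NN, $\tau=\tau_0$).** *Let $H_l=T_l\cdots T_1H_0$, and fix $t_*<\infty$. With suprema over admissible $H_0$:*

*i) $\displaystyle\sup_{H_0}\max_{L\le t_*N}\big|\mathbb E\,\mu_{H_L}F-\mu_{H_0}\mathsf P_{L/N}F\big|\to0$ for every $F$;*

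*ii) $\displaystyle\lim_{m\to\infty}\limsup_{n\to\infty}\,\sup_{H_0}\max_{m\le L\le t_*N}\mathbb E\,R(H_L)=0$.*

*Proof.* Assume $|F|\le1$ and fix $\eta>0$. We construct partitions $\hat\pi_l$, starting from singletons and representing each block by its smallest element. At each layer $l\ge0$, as long as two representatives $a,b$ satisfy $\Delta(h_l^a,h_l^b)\le\eta$, unite their blocks, in some fixed order. Let $\hat H_l$ be obtained from $H_l$ by replacing each column with that of its representative.

At most $k-1$ unions ever occur. Lemma 2.5, applied at the time of each union, and the triangle inequality give
$$
\mathbb E\max_{l\le n^2}\max_a\Delta(h^a_l,\hat h^a_l)\le C\eta^c+o(1). \tag{13}
$$
Let $\Omega_l$ be the sum of the overlaps between distinct representatives. By Lemma 2.4, a union occurs at layer $l+1$ with conditional probability at least $c_\eta\Omega_l/k^2$. Hence
$$
\sum_{l\ge0}\mathbb E[\Omega_l]\le C_\eta , \tag{14}
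$$
where $C_\eta$ does not depend on $n$ or $H_0$.

i) Put $F_l=\mathsf P_{(L-l)/N}F$, so that $F_l=F_{l+1}+N^{-1}\mathcal AF_{l+1}+O(N^{-2})$. By (5), $\mu_{\hat H_l}$ gives mass at least $1-\Omega_l$ to $\hat\pi_l$. Therefore $|\mathcal AF_{l+1}(\hat\pi_l)-\mu_{\hat H_l}\mathcal AF_{l+1}|\le C\Omega_l$. Theorem 2.3, applied to the representatives, yields
$$
\big|\mathbb E\,\mu_{T_{l+1}\hat H_l}F_{l+1}-\mathbb E\,\mu_{\hat H_l}F_l\big|\le(\epsilon_n+C/N)\big(\mathbb E[\Omega_l]+1/N\big).
$$
By (5), each union changes the law of the readout partition by at most $C\eta$ in total variation. Summing over $l<L$ and using (13) and (14),
$$
\big|\mathbb E\,\mu_{H_L}F-\mu_{H_0}\mathsf P_{L/N}F\big|\le(\epsilon_n+C/N)(C_\eta+t_*)+C\eta+C\eta^c+o(1).
$$
Let $n\to\infty$ and then $\eta\to0$.

ii) Let $\Phi_l=1-\mu_{\hat H_l}(\{\hat\pi_l\})$ be the probability that two representatives share a readout index. By (5), $\Omega_l/k^2\le\Phi_l\le\Omega_l$. Unions only discard representatives, so Theorem 2.3 gives $\mathbb E[\Phi_{l+1}]\le\mathbb E[\Phi_l]+o(1)$, uniformly in $l$ and $H_0$.

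By (14), one of the $m$ layers preceding $L$ has $\mathbb E[\Phi_l]\le C_\eta/m$. Hence $\mathbb E[\Omega_L]\le k^2C_\eta/m+o(1)$ for fixed $m$. Overlaps are Lipschitz with respect to $\Delta$ by (5), so (13) implies
$$
\mathbb E\,R(H_L)\le CC_\eta/m+C\eta^c+o(1).
$$
Let $n\to\infty$, then $m\to\infty$, then $\eta\to0$. $\square$

Let $\bar\pi(H)$ be a most likely partition under $\mu_H$.

**Corollary 2.6.1.** *Let $L_1\le\dots\le L_r$ satisfy $L_1\to\infty$ and $L_i/N\to t_i<\infty$. Uniformly over admissible $H_0$:*

*i) the total variation distance between the laws of $(\bar\pi(H_{L_i}))_{i\le r}$ and $(\Pi_{t_i})_{i\le r}$, with $\Pi_0\sim\mu_{H_0}$, tends to $0$;*

*ii) the absolute cosine between $h^a_{L_i}$ and $h^b_{L_i}$ differs by $o_{\mathbb P}(1)$ from the indicator that $a$ and $b$ share a block of $\bar\pi(H_{L_i})$.*

*Proof.* By (5), with probability at least $1-CR(H)$ the readout joins exactly the pairs with $\Delta\le\omega$. If $R(H)$ is small, these pairs therefore form the partition $\bar\pi(H)$, and
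$$
\mu_H(\{\bar\pi(H)\})\ge1-CR(H). \tag{15}
$$
Claim i) follows from (15), Theorem 2.6 and the Markov property. For ii), each $h^a_{L_i}$ has the law of $Th$, so its Euclidean norm is bounded away from $0$ in probability. Now apply Theorem 2.6 ii) and Lemma A.2. $\square$

### 2.3 Deep Stable NNs: outputs, biases and general activation functions

Define
$$
\Theta=\sup_{l\ge0}\big(K\sigma_b^\alpha/\tilde\xi_l\big)^{\gamma^{-l}},\qquad \mathcal M(x)=\max\Big\{\Theta,\ K\max_j\frac{p_j(x)}{\xi_j}\Big\}.
$$
Under (A), $\Theta=0$ and $\mathcal M$ is max-stable. Under (B), the terms defining $\Theta$ tend a.s. to $1$, and infinitely many of them exceed $1$. So $\Theta>1$, and the supremum is attained.

Two inputs belong to the same *cell* if their maxima are attained at the same index $j$, or both at $\Theta$. There are at most $d$ cells in the odd case and $2d$ in the rectified case, plus one if there are biases.

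**Theorem 2.7 (Deep Stable NN, joint growth of depth and width).** *Consider the NN (1) under (A) or (B), with inputs $x^1,\dots,x^k$. Let $\Pi_0$ be their partition into cells. Given all the exponential RVs, let $(\Pi_t)$ be the coalescent of Definition 2.2 started from $\Pi_0$. Let $L_1\le\dots\le L_r$ satisfy $L_1\to\infty$ and $L_i/N\to t_i\in[0,\infty)$. Then, jointly over $i\le r$ and $a,b\le k$,*
$$
|f^{(L_i)}(x^a)|^{\alpha/\gamma^{L_i}}\overset d\longrightarrow\mathcal M(x^a),\qquad \cos^{(L_i)}(x^a,x^b)\overset d\longrightarrow1\{a\text{ and }b\text{ share a block of }\Pi_{t_i}\}.
$$

*Proof.* Put $y^{(l)}=(h^{(l)},\sigma_b)$ and $\bar W^{(l)}=(W^{(l)},b^{(l)})$, so that $g^{(l+1)}=\bar W^{(l+1)}y^{(l)}$. For each input, let
$$
\rho_l=\|y^{(l)}\|,\qquad\hat y^{(l)}=y^{(l)}/\rho_l,\qquad G^{(l+1)}=n^{-1/\alpha}\bar W^{(l+1)}\hat y^{(l)},\qquad X_l=\gamma^{-l}\log\rho_l^\alpha .
$$
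Under (A), fix any $\beta\in(1,\gamma)$. The assumption on $\tau$ gives
$$
\big\|h^{(l+1)}-\rho_l^\gamma\tau_0(G^{(l+1)})\big\|^\alpha\le Cn^{\beta-\gamma}\big(1+\rho_l^{\alpha\beta}\|G^{(l+1)}\|_{\alpha\beta}^{\alpha\beta}\big). \tag{16}
$$
Define the NN *truncated at $m$* by $y^{(l,m)}=y^{(l)}$ for $l\le m$, and
$$
y^{(l+1,m)}=\big(\tau_0(n^{-1/\alpha}\bar W^{(l+1)}y^{(l,m)}),0\big)\qquad(l\ge m).
$$
Under (A), truncation changes nothing. The probability that some $y^{(l,m)}$ with $l,m\le n^2$ vanishes is $O(n^42^{-n})$, and we disregard this event. Let $\Theta_m$, $\mathcal M_m$ and $\Pi^m_0$ be defined with the supremum in $\Theta$ restricted to $l\le m$.

By (3), for the original NN or a given truncated one, the bounds
$$
\big|\log\|\tau_0(G^{(l)})\|^\alpha\big|\le l,\qquad\|G^{(l)}\|_{\alpha\beta}^{\alpha\beta}\le e^l\qquad(l_0<l\le n^2) \tag{17}
$$
hold for all $k$ inputs with probability at least $1-Ce^{-cl_0}-o(1)$.

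*Step 1: fixed depth.* Consider the NN truncated at $m$, and let $(\zeta_l,\pi_l)$ be the readout of its $k$ vectors at layer $l$. By induction from (3) and (16), $\rho_l$ is tight in $(0,\infty)$ for fixed $l$, and the right side of (16) is $o_{\mathbb P}(1)$. Such an error does not affect the limit of the readout. For the partition, this follows from (5). For the maxima, it follows because $\max_j|p_j-p_j'|/\xi_j$ has the law of $\|p-p'\|_1/\xi$.

Lemma 2.1 ii) holds along arbitrary sequences, so we may apply it conditionally on layer $l$. In the limit, one layer thus replaces $\zeta_l^a$ by
$$
\max\{(\kappa\zeta^a_l)^\gamma,\ \sigma_b^\alpha/\tilde\xi_{l+1}\},
$$
where the second term is absent for $l\ge m$. The inputs for which the second term is larger form one block, and the others keep their partition. Since $K(\kappa\zeta)^\gamma=(K\zeta)^\gamma$, induction gives, for fixed $l\ge m$,
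$$
\big(((K\zeta^a_l)^{\gamma^{-l}})_a,\ \pi_l\big)\overset d\longrightarrow\big((\mathcal M_m(x^a))_a,\ \Pi_0^m\big). \tag{18}
$$

*Step 2: the truncated NN.* For $l\ge m$,
$$
X_{l+1}-X_l=\gamma^{-l-1}\log\|\tau_0(G^{(l+1)})\|^\alpha.
$$
Take $l_0>m$. On (17), $|X_{L_i}-X_{l_0}|\le\sum_{l>l_0}l\gamma^{-l}$. Moreover, $\rho_l^\alpha/\zeta_l$ is standard exponential, and $f^{(L)}/\rho_L\sim S_\alpha(1)$. Hence
$$
\gamma^{-L_i}\log|f^{(L_i)}(x^a)|^\alpha-\gamma^{-l_0}\log(K\zeta_{l_0}^a)\to0
$$
in probability, as $n\to\infty$ and then $l_0\to\infty$.

From layer $m+1$ on, the normalized vectors form a chain $H_l$ as in Theorem 2.6. By Theorem 2.6 ii) and (15), in the same iterated limit the total variation distance between $\mu_{H_{l_0}}$ and the point mass at $\pi_{l_0}$ tends to $0$ in probability. Apply Corollary 2.6.1 conditionally on the first $l_0$ layers and on $(\zeta_{l_0},\pi_{l_0})$. Together with (18), this proves the theorem for the truncated NN, with $\mathcal M_m$ and $\Pi^m_0$ in place of $\mathcal M$ and $\Pi_0$. Case (A) is complete.

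*Step 3: removing the truncation.* Assume (B), and fix $\epsilon>0$. Since $\Theta_m\uparrow\Theta>1$, by (18) there is $\theta>0$ with the following property: for large $m$ and then large $n$, with probability at least $1-\epsilon$, we have $X_m\ge2\theta$ for every input. Work on this event and on (17), with $l_0=m$, for the original NN.

If $m\le l<n^2$ and $X_l\ge\theta$, then (16) gives
$$
\big\|\rho_l^{-\gamma}y^{(l+1)}-(\tau_0(G^{(l+1)}),0)\big\|^\alpha\le C\exp\{l-(\gamma-\beta)\theta\gamma^l\},
$$
whereas $\|\tau_0(G^{(l+1)})\|^\alpha\ge e^{-l-1}$. For large $m$, it follows that
$$
|X_{l+1}-X_l|\le(l+2)\gamma^{-l-1},\qquad\Delta(\hat y^{(l+1,l+1)},\hat y^{(l+1,l)})\le e^{-l}. \tag{19}
$$
The first bound sums to less than $\theta$ over $l\ge m$, for large $m$. By induction, $X_l\ge\theta$ and (19) hold for all $m\le l<n^2$. In particular, the values of $X_{L_i}$ for the original and the truncated NN are both close to $X_m$.

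For the directions, the triangle inequality gives
$$
\Delta(\hat y^{(L)},\hat y^{(L,m)})\le\sum_{l=m}^{L-1}\Delta(\hat y^{(L,l+1)},\hat y^{(L,l)}).
$$
After layer $l+1$, the two vectors in the $l$-th term evolve by the same iid copies of $T$. The second bound in (19) is an event determined at layer $l+1$. By Lemma 2.5, the expectation of the sum on our event is therefore at most $C\sum_{l\ge m}e^{-cl}+Cn^42^{-n}$. Since $\|\hat y^{(L,m)}\|_2$ is bounded away from $0$ in probability, uniformly in $m$, the cosines of the two NNs are close as well.

Finally, $(\mathcal M_m,\Pi_0^m)=(\mathcal M,\Pi_0)$ a.s. for large $m$. Letting $n\to\infty$, then $m\to\infty$, then $\epsilon\to0$ proves the theorem. $\square$

### 2.4 Some examples

For two inputs under (A), Theorem 2.7 says that $\cos^{(L)}(x,x')$ converges to a Bernoulli RV with success probability
$$
1-\big(1-\mathcal J(x,x')\big)e^{-\lambda t},\qquad\mathcal J(x,x')=\sum_j\Big(\sum_i\max\Big\{\frac{p_i(x)}{p_j(x)},\frac{p_i(x')}{p_j(x')}\Big\}\Big)^{-1}.
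$$
Here $\lambda=1$ if $\gamma\ge2$, and $\lambda=\lambda_{2,2}$ otherwise. The quantity $\mathcal J$ is the probability Jaccard index of Moulton and Jiang (2018).

For $\tau(z)=z^3$, an example in Bordino et al. (2023), $N=n\Gamma(2/3)^2/\Gamma(1/3)\approx0.684\,n$, whatever the value of $\alpha\in(0,2)$. If $d=2$ and $1\ll L\ll n$, two inputs become orthogonal with limiting probability
$$
\left|\frac{|x_1|^\alpha}{|x_1|^\alpha+|x_2|^\alpha}-\frac{|x'_1|^\alpha}{|x'_1|^\alpha+|x'_2|^\alpha}\right|,
$$
and parallel otherwise. With Gaussian weights, the infinite-width correlation follows instead the map $c\mapsto(3c+2c^3)/5$, which drives every pair of non-parallel inputs to orthogonality.

The squared ReLU lies at the boundary between the two regimes, with Kingman's coalescent and $N=\pi n/(2\log n)$. In the presence of biases, (B) gives the same result for the squared softplus.

For $\tau(z)=\operatorname{sign}(z)|z|^{3/2}$, the cells merge after a number of layers of order $\sqrt n$. Three or more cells can merge at once, at rates that depend on $\alpha$.

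## 3 Discussion

A deep super-linear Stable NN retains two features of its input. The magnitude of the output records the value of a random maximum over the input coordinates. The direction of the representation records where that maximum is attained. The first feature persists throughout the depths considered here, while the second is lost at depth of order $N$. The loss is an effect of finite width, so it is absent when the width is sent to infinity first.

Several questions remain open. Our proofs use exactly Stable weights. For weights that are only attracted to a Stable law, we expect the same cells, but for $\gamma<2$ the merger rates involve the whole law of a neuron and need not be universal. We keep $d$ and $k$ fixed, and we do not determine the speed at which representations align within a cell. Finally, the results concern the NN at initialization, and their consequences for training and for posterior inference remain to be studied.

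## References

Bordino, A., Favaro, S. and Fortini, S. (2023). Infinitely wide limits for deep Stable neural networks: sub-linear, linear and super-linear activation functions. arXiv:2304.04008.

Cressie, N. (1975). A note on the behaviour of the stable distributions for small index $\alpha$. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* 33.

Dombry, C., Ribatet, M. and Stoev, S. (2018). Probabilities of concurrent extremes. *J. Amer. Statist. Assoc.* 113. Numbering as in arXiv:1503.05748.

Favaro, S., Fortini, S. and Peluchetti, S. (2021). Deep Stable neural networks: large-width asymptotics and convergence rates. arXiv:2108.02316.

Favaro, S., Fortini, S. and Peluchetti, S. (2022). Large-width asymptotics for ReLU neural networks with $\alpha$-Stable initializations. arXiv:2206.08065.

Figueroa-López, J. E. and Houdré, C. (2009). Small-time expansions for the transition distributions of Lévy processes. *Stochastic Process. Appl.* 119.

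Foucart, C. and Ma, C. (2019). Continuous-state branching processes, extremal processes and super-individuals. *Ann. Inst. H. Poincaré Probab. Statist.* 55.

Huillet, T. (2014). Pareto genealogies arising from a Poisson branching evolution model with selection. *J. Math. Biol.* 68.

Jung, P., Lee, H., Lee, J. and Yang, H. (2021). $\alpha$-Stable convergence of heavy-tailed infinitely-wide neural networks. arXiv:2106.11064.

Kallenberg, O. (2002). *Foundations of Modern Probability*, 2nd ed. Springer.

Kingman, J. F. C. (1982). The coalescent. *Stochastic Process. Appl.* 13.

Kozdoba, M. and Mannor, S. (2026). How deep are deep GPs, really? A sharp threshold and a non-Gaussian limit for compositional GPs. arXiv:2606.08218.

Lee, H., Ayed, F., Jung, P., Lee, J., Yang, H. and Caron, F. (2022). Deep neural networks with dependent weights: Gaussian process mixture limit, heavy tails, sparsity and compressibility. arXiv:2205.08187.

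Li, M. B., Nica, M. and Roy, D. M. (2022). The neural covariance SDE: shaped infinite depth-and-width networks at initialization. *NeurIPS*.

Moulton, R. and Jiang, Y. (2018). Maximally consistent sampling and the Jaccard index of probability distributions. arXiv:1809.04052.

Neal, R. M. (1996). *Bayesian Learning for Neural Networks*. Springer.

Pitman, J. (1999). Coalescents with multiple collisions. *Ann. Probab.* 27.

Pitman, J. and Yor, M. (1997). The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator. *Ann. Probab.* 25.

Poole, B., Lahiri, S., Raghu, M., Sohl-Dickstein, J. and Ganguli, S. (2016). Exponential expressivity in deep neural networks through transient chaos. *NeurIPS*.

Samorodnitsky, G. and Taqqu, M. S. (1994). *Stable Non-Gaussian Random Processes*. Chapman & Hall.

Schweinsberg, J. (2003). Coalescent processes obtained from supercritical Galton–Watson processes. *Stochastic Process. Appl.* 106.

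## A Complementary statements and proofs

**Lemma A.1.** *The bounds (3) hold for all $n\ge1$, with constants depending only on $\alpha$ and $q$.*

*Proof.* Integrating $n\mathbb P[|G_1|>t]\le Ct^{-\alpha}$ gives the first bound. For the second, separate the event $\{\max_i|G_i|>t\}$ and apply Markov's inequality to the truncated sum.

For the third, let $F$ be the distribution function of $\phi(Z)$, and put $y=tn^{1/\alpha}$. If $y\ge1$, then $F(y)^n\le\exp(-ct^{-\alpha})\le Ct$. If $y<1$, the boundedness of the density of $Z$ gives
$$
F(y)^n-F(0)^n\le Ct\,n^{1+1/\alpha}F(1)^{n-1}\le Ct.\qquad\square
$$

**Lemma A.2.** *For unit vectors $h,h'$, with $D$ as in the proof of Lemma 2.5,*
$$
\|p(h)-p(h')\|_1\le C\Delta,\qquad D^{\bar\alpha}\le\Delta\le CD^{\bar\alpha^2},\qquad\min_\pm\|h\pm h'\|_2\le\Delta^{1/\bar\alpha}.
$$
*If $(h,h')$ is admissible, then also $|\langle h,h'\rangle|\le2\omega^{1/\alpha}$.*

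*Proof.* For $\alpha\le1$, the first bound follows from $|\phi(z)^\alpha-\phi(z')^\alpha|\le|z-z'|^\alpha$. For $\alpha>1$, it follows from the mean value theorem and Hölder's inequality.

The inequality $D^{\bar\alpha}\le\Delta$ is immediate. Let $\lambda$ attain $D$, and note that $D\le1$. Since $\|\cdot\|^{\bar\alpha}$ is subadditive, $\big|1-|\lambda|^{\bar\alpha}\big|\le D^{\bar\alpha}$. Hence $\big|1-|\lambda|\big|\le CD^{\bar\alpha}$, and
$$
\Delta\le D^{\bar\alpha}+\big|1-|\lambda|\big|^{\bar\alpha}\le CD^{\bar\alpha^2}.
$$

The last two claims follow from $\|\cdot\|_2\le\|\cdot\|$ and
$$
|\langle h,h'\rangle|\le\|\min(|h|,|h'|)\|_2\,\|\max(|h|,|h'|)\|_2.\qquad\square
$$
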